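# The Price of Sharing in Cache Updating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that serves $n$ files to many users through a tree of caches. The files change as Poisson processes, and each cache and user divides a limited total rate of Poisson update requests among them. The freshness of a user is the average number of its files that are up to date. We ask whether one rate allocation can give every user a fixed fraction of its *dedicated freshness*, the freshness it would have if the whole system were optimized for it alone. We give a closed-form allocation that guarantees the fraction $2/5$ to all users at once, for every tree, all total rates and all file change rates. Apart from the change rates and its own total rate, a node needs only one number from its parent. Next, we show that no fraction above $e/j_0^2\approx0.470$ can be guaranteed, where $j_0$ is the first positive zero of the Bessel function $J_0$. This holds even if all total rates are equal and any fixed additive loss is allowed. Finally, we attain $e/j_0^2$, up to an additive loss of one file, whenever the total rates on each user's path differ by at most a factor of two. For unrestricted total rates, we do not determine where the best fraction lies between $2/5$ and $e/j_0^2$.

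## I. Introduction

A cached copy of a changing file is useful only while it is current. Timeliness is commonly measured by the age of information [1], or by binary freshness [2], which records whether a copy agrees with the source. These metrics have been studied for web crawling [2], [3], cache updating [4]–[7] and gossip networks [8].

We work with the cache updating model of Bastopcu and Ulukus [5], on a tree that combines their serial and multi-user systems. In this model, users who want the same files still disagree about what a shared cache should do. A fast user near the source wants the cache to spread its requests over many files. A slow user, or one behind many further caches, wants it to keep a few files very fresh. A cache near the root may serve users with all of these preferences, and the losses from compromise multiply along a path. We ask whether sharing must therefore become more costly as the hierarchy grows.

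The closest earlier works are [5]–[7]. Reference [5] derives the product formula for freshness that we use. It treats total freshness by alternating maximization, which gives points satisfying the KKT conditions but no bound on the distance to the optimum. Reference [6] bounds an additive optimality gap for one user behind parallel relays. Reference [7] optimizes the average freshness of several users under storage limits. None of these protects individual users, and we know of no earlier result that does so for this model. Fairness among caches is studied in [9], [10], where the shared resource is storage. Measuring each participant against its own best outcome goes back to Kalai and Smorodinsky [11]. Approximating many objectives at once by comparing prefix sums is an idea that we take from Goel and Meyerson [12].

We first show that maximizing total freshness can leave a user with an arbitrarily small fraction of its dedicated freshness (Section II). We then bound the dedicated freshness by problems in one variable (Section III). With this bound, we prove that an explicit threshold policy gives every user $2/5$ of its dedicated freshness on every tree (Section IV). The same policy is thus a $2/5$-approximation for each of the nonconvex problems solved in [5]. Next, we derive the upper limit $e/j_0^2$ from the lowest eigenvalue of the unit disk (Section V). Finally, we turn the corresponding eigenfunction into a policy that meets this limit, up to one file, on paths with comparable total rates (Section VI).

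## II. System Model, Dedicated Freshness and Problem Formulation

The system is a finite rooted tree. The root is the source, the leaves are users, and the other nodes are caches. A user attached directly to the source shares nothing, so we assume that every user is behind at least one cache.

File $i$ changes at the source with rate $\lambda_i$, where $0<\lambda_1\le\dots\le\lambda_n$. Each cache or user $v$ copies file $i$ from its parent with rate $c_{vi}\ge0$. All of these are independent Poisson processes, and copying is instantaneous. An allocation is *feasible* if $\sum_i c_{vi}\le C_v$ for all $v$, where $C_v>0$ is the total rate of $v$.

When a node $v$ at depth $h$ is fixed, we number the nodes on its path $0,1,\dots,h$, starting from the source. By [5, Sec. IV], the long-term fraction of time during which $v$ holds the current version of file $i$ is

$$F_v(i)=\prod_{r=1}^{h}\frac{c_{ri}}{c_{ri}+\lambda_i}. \tag{1}$$

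The freshness of $v$ is $F_v=\sum_iF_v(i)$. Its *dedicated freshness* $F_v^*$ is the maximum of $F_v$ over all feasible allocations. We study the largest number $\rho^*$ such that every system has a feasible allocation with

$$F_v\ge\rho^*F_v^*\quad\text{for all users } v. \tag{2}$$

We call $1/\rho^*$ the *price of sharing*. Our first lemma shows that the usual objective gives no guarantee of this kind.

**Lemma 1.** *For every $\varepsilon>0$, there is a system with one cache in which every allocation that maximizes the total freshness of the users has a user with $F_v\le\varepsilon F_v^*$.*

**Proof:** Take $n\ge8/\varepsilon$ files with $\lambda_i=1$. The cache and one user $v$ have total rate $1$, and $d$ further users have total rate $d$ each. Let $c_i$ be the rates of the cache. Maximize the total freshness over the users' rates and divide by $d$. As $d\to\infty$, the result converges uniformly to $\sum_ic_i/(c_i+1)$, whose unique maximizer is $c_i=1/n$. Hence, for large $d$, every optimal allocation has $c_i\le2/n$ for all $i$, and $F_v\le\sum_ic_ic_{vi}\le2/n$. Updating only one file shows that $F_v^*\ge1/4$. ∎

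To prove a guarantee of the form (2), we need an upper bound on $F_v^*$, which we develop next.

## III. Freshness Analysis for a Dedicated System

Fix a node $v$ at depth $h$, and let $b_r=1/C_r$. For $0\le r\le h$, define

$$Q_r(k)=\prod_{\ell\le r}(1+b_\ell k),\qquad t_r=\sum_{\ell\le r}b_\ell,\qquad q_r=\sum_{\ell<\ell'\le r}b_\ell b_{\ell'},\qquad K_r=\inf_{k>0}\frac{Q_r(k)}{k},$$

where the indices start from $1$. We omit the subscript when $r=h$. The number $K$ is the capacity of the polynomial $Q$ in the sense of Gurvits [13].

We lay the files along a half-line, slowest first. File $i$ occupies the interval $I_i=(M_{i-1},M_i]$, where $M_i=\lambda_1+\dots+\lambda_i$ and $M_0=0$. Let $w_j=1/\lambda_j-1/\lambda_{j+1}\ge0$, with $1/\lambda_{n+1}=0$. Summation by parts gives

$$F_v=\sum_{j=1}^nw_jG_j,\qquad\text{where}\quad G_j=\sum_{i\le j}\lambda_iF_v(i). \tag{3}$$

The next lemma bounds each prefix sum $G_j$.

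**Lemma 2.** *Every feasible allocation satisfies*

$$G_j\le G_j^*:=\max_{\lambda_1\le k\le M_j}\frac{k}{Q(k)},\qquad j=1,\dots,n.$$

*Consequently, $F_v^*\le\sum_jw_jG_j^*$.*

**Proof:** Let $k$ attain the maximum. Put $\epsilon_r=b_rk/(1+b_rk)$ and $E=\sum_r\epsilon_r$. The derivative of $\log(k/Q(k))$ is $(1-E)/k$. Thus $E<1$ forces $k=M_j$, and $E>1$ forces $k=\lambda_1$.

Let $p_{ri}=b_rc_{ri}$, so that $\sum_ip_{ri}\le1$. For $p_{ri}>0$, the weighted arithmetic-geometric mean inequality gives

$$1+\frac{\lambda_i}{c_{ri}}=(1+b_rk)\Big(1-\epsilon_r+\epsilon_r\frac{\lambda_i}{kp_{ri}}\Big)\ge(1+b_rk)\Big(\frac{\lambda_i}{kp_{ri}}\Big)^{\epsilon_r}.$$

Substituting in (1), we obtain

$$G_j\le\frac{k}{Q(k)}\sum_{i\le j}\Big(\frac{\lambda_i}{k}\Big)^{1-E}\prod_rp_{ri}^{\epsilon_r}.$$

If $E\le1$, Hölder's inequality bounds the sum by $(M_j/k)^{1-E}=1$. If $E>1$, then $\lambda_i\ge k$, so the sum is at most $\sum_i\prod_rp_{ri}^{\epsilon_r/E}\le1$, again by Hölder's inequality. The last claim follows from (3). ∎

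In particular, $G_j^*\le1/K$. To estimate $K$, we use

$$\sigma=\frac{\sum_rb_r^2}{t^2}=1-\frac{2q}{t^2}. \tag{4}$$

Since $\sigma\le\max_rb_r/t$, this number is small when no single hop dominates the path.

**Lemma 3.** *We have $K\ge t+2\sqrt q$ and $K\ge e\sqrt{2q}$.*

**Proof:** The first bound follows from $Q(k)\ge1+tk+qk^2$. For the second, we may assume $q>0$, so that $0<\sigma<1$. The function $b\mapsto b^{-1}\log(1+bk)=\int_0^k(1+b\xi)^{-1}d\xi$ is convex. Jensen's inequality with weights $b_r/t$ gives $Q(k)\ge(1+\sigma tk)^{1/\sigma}$. After division by $k$, the right side is smallest at $tk=1/(1-\sigma)$. Therefore

$$K\ge t(1-\sigma)^{1-1/\sigma}=\sqrt{2q}\,(1-\sigma)^{-(2-\sigma)/(2\sigma)}\ge e\sqrt{2q},$$

where we used $-\log(1-\sigma)\ge2\sigma/(2-\sigma)$. ∎

We will also use the following fact twice. If $f$ is convex on $[0,A]$ and $f(A)=0$, then $f(A-\delta y)\le\delta f(A-y)$ for $\delta\in[0,1]$ and $y\in[0,A]$. Integrating over $y$ gives

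$$\int_{(1-\delta)A}^Af\le\delta^2\int_0^Af. \tag{5}$$

We now construct one allocation that competes with these bounds at all nodes.

## IV. Freshness Guarantee for the General System

The policy gives each node a *level*. The source has level $0$. If the parent of $v$ has level $s'$, then $s_v$ is the unique solution above $s'$ of

$$2C_v\,s_v^2\,(s_v-s')=1. \tag{6}$$

Let $P(y)=3y^{2/3}-2y$ for $0\le y\le1$, and $P(y)=1$ for $y>1$. The *cube-root policy* is

$$c_{vi}=C_v\big[P(s_v^3M_i)-P(s_v^3M_{i-1})\big]=\int_{I_i}\frac{(M^{-1/3}-s_v)^+}{s_v-s'}\,dM. \tag{7}$$

It is feasible because $P$ increases from $0$ to $1$. It is a threshold policy: node $v$ requests file $i$ exactly when $M_{i-1}<s_v^{-3}$. The levels increase away from the source, so deeper nodes keep fewer files. No node uses any information about its descendants.

The rates are chosen so that the product (1) telescopes, as the next lemma shows.

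**Lemma 4.** *Under the cube-root policy,*

$$\lambda_iF_v(i)\ge\int_{I_i}(1-s_vM^{1/3})\,dM\quad\text{for all } i,\qquad\text{and}\qquad F_v(1)\ge1-\tfrac23s_v\lambda_1^{1/3}.$$

**Proof:** Let $a_i$ be the harmonic mean of $M^{1/3}$ over $I_i$. We claim that $F_v(i)\ge1-s_va_i$, and we may assume $s_va_i<1$. By (7), $c_{ri}/\lambda_i\ge(1/a_i-s_r)/(s_r-s_{r-1})$. Hence

$$\frac{c_{ri}}{c_{ri}+\lambda_i}\ge\frac{1-s_ra_i}{1-s_{r-1}a_i},$$

and the claim follows by multiplying over $r$. Finally, $a_i$ is at most the arithmetic mean of $M^{1/3}$ over $I_i$, and $a_1=\frac23\lambda_1^{1/3}$. ∎

Next, we show that a node has a high level only if its dedicated freshness is also limited.

**Lemma 5.** *For all $r$, we have $t_r\ge\frac23s_r^3$ and $K_r\ge\frac85s_r^3$.*

**Proof:** By (6), $b_r=2s_r^2(s_r-s_{r-1})\ge\frac23(s_r^3-s_{r-1}^3)$. Summing gives the first bound.

Let $y_r=\frac85s_r^3-t_r$. By Lemma 3, it suffices to prove $(y_r^+)^2\le4q_r$. This holds for $r=0$, and $q_r-q_{r-1}=b_rt_{r-1}$. Put $x=s_{r-1}/s_r$ and $\beta=4x^2+4x-1$. Then

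$$b_r=2s_r^3(1-x),\qquad y_r-y_{r-1}=b_r\beta/5.$$

If $\beta\le0$, the induction step is immediate. Otherwise $0<\beta\le8x^2$, because $(2x-1)^2\ge0$. The first bound gives $y_{r-1}^+\le\frac{14}{15}s_{r-1}^3$. Therefore

$$(y_r^+)^2-(y_{r-1}^+)^2\le\frac{b_r\beta}{5}\Big(2y_{r-1}^++\frac{b_r\beta}{5}\Big)\le\frac2{75}\,b_rs_{r-1}^3\big[14\beta+192x(1-x)\big].$$

The bracket equals $-136x^2+248x-14$, whose maximum is $248^2/544-14<100$. Thus the increase is at most $\frac83b_rs_{r-1}^3\le4b_rt_{r-1}$, which completes the induction. ∎

We can now prove the general guarantee.

**Theorem 1.** *For every tree, all total rates and all file change rates, the cube-root policy satisfies $F_v\ge\frac25F_v^*$ at every cache and every user $v$.*

**Proof:** Fix $v$. Changing the unit of time changes neither the freshness values nor the products $s_r^3M_i$. We distinguish two cases.

*Case 1: $s_v^3\lambda_1\le1$.* Choose the unit of time so that $s_v=1$. Let $m\ge1$ be the largest index with $M_m\le1$, and put

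$$\delta=1-M_m,\qquad\gamma=\lambda_1^{4/3}/12.$$

For $j\le m$, Lemma 4 and the bound $Q(k)\ge1+\frac23k$ from Lemma 5 give

$$G_j\ge M_j-\tfrac34M_j^{4/3}+\gamma,\qquad G_j^*\le\frac{M_j}{1+\frac23M_j}. \tag{8}$$

Here $\gamma$ comes from the sharper bound for file 1. We claim that

$$1-\tfrac34A^{1/3}-\tfrac18(1-A)\ge\frac{2/5}{1+\frac23A},\qquad0\le A\le1. \tag{9}$$

For $A\le\frac14$, the left side is at least $\frac78-\frac34\cdot4^{-1/3}>\frac25$. For $A\ge\frac14$, it is at least $(3-A)/8$, since $A^{1/3}\le(2+A)/3$. The concave function $(3-A)(1+\frac23A)$ equals $\frac{77}{24}$ at $A=\frac14$ and $\frac{10}3$ at $A=1$. Both values exceed $\frac{16}5$, which proves (9). Combining (8) and (9), we get

$$G_j-\tfrac25G_j^*\ge\gamma+\tfrac18M_j(1-M_j)\ge\gamma+\tfrac18\lambda_1\delta,\qquad j\le m. \tag{10}$$

If $m=n$, the result follows from (3) and Lemma 2.

Otherwise, write $\lambda=\lambda_{m+1}>\delta$. We bound the contribution of file $m+1$ in two ways, using $\int_0^1(1-M^{1/3})\,dM=\frac14$. Bounding it below by zero and applying (5) gives $G_{m+1}\ge\frac14+\gamma-\delta^2/4$. Bounding it by Lemma 4 and using $M^{1/3}-1\le(M-1)/3$ gives $G_{m+1}\ge\frac14+\gamma-(\lambda-\delta)^2/6$. Now $\min(\delta,\lambda-\delta)^2\le\delta\lambda/2$, and $G_j^*\le1/K\le\frac58$ by Lemma 5. Hence

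$$G_j-\tfrac25G_j^*\ge\gamma-\tfrac18\lambda\delta,\qquad j>m. \tag{11}$$

The weights $w_j$ sum to $1/\lambda_1-1/\lambda$ over $j\le m$, and to $1/\lambda$ over $j>m$. Thus (10) and (11) yield

$$F_v-\tfrac25F_v^*\ge\frac{\lambda_1^{1/3}}{12}-\frac{\lambda_1\delta}{8\lambda}.$$

This is nonnegative, because

$$\frac{\lambda_1\delta}{\lambda}\le\min(\lambda_1,1-\lambda_1)\le2^{-2/3}\lambda_1^{1/3}<\tfrac23\lambda_1^{1/3}.$$

*Case 2: $s_v^3\lambda_1>1$.* Choose the unit of time so that $\lambda_1=1$. Let $r$ be the first index with $s_r>1$. Write $s=s_r$, $x=s_{r-1}\in[0,1]$ and $b=b_r=2s^2(s-x)$. Nodes $r,\dots,h$ spend their entire rates on file 1. With $\Pi=\prod_{\ell>r}(1+b_\ell)^{-1}$, Lemmas 4 and 2 give

$$F_v\ge\frac{1-\frac23x}{1+b}\,\Pi,\qquad F_v^*\le\Pi\,\sup_{k\ge1}\frac{k}{Q_r(k)}.$$

Suppose that $s\le2$. By Lemma 5, the supremum is at most $5/(8s^3)$, so it suffices to show that $4s^3(1-\frac23x)-b\ge1$. The left side is affine in $x$. It equals $2s^3>2$ at $x=0$ and $2s^2(1-s/3)\ge\frac43$ at $x=1$, as required.

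Suppose that $s>2$. Then $b>8$, and $Q_r(k)\ge(1+\frac23x^3)bk$ for $k\ge1$ by Lemma 5. Hence

$$F_v/F_v^*\ge\tfrac89\big(1-\tfrac23x\big)\big(1+\tfrac23x^3\big).$$

The product of the last two factors has derivative $-\frac23+2x^2-\frac{16}9x^3\le-\frac23+\frac38<0$. It is therefore at least its value $\frac59$ at $x=1$, and $\frac89\cdot\frac59>\frac25$. ∎

**Corollary 1.** *The cube-root policy achieves at least $2/5$ of the optimum of every nondecreasing function of the users' freshness values that is homogeneous of degree one.*

**Proof:** By Theorem 1, its vector of freshness values dominates $2/5$ times that of any feasible allocation. ∎

This covers the total freshness studied in [5], all nonnegatively weighted sums over users, the minimum and the geometric mean. We next ask how far the fraction $2/5$ could be raised.

## V. Freshness Limit for a Line of Shared Caches

Let $j_0=2.4048\ldots$ be the first positive zero of $J_0$. The lowest Dirichlet eigenvalue of the Laplacian on the unit disk $D$ is $j_0^2$ [14, Chs. V–VI]. That is, $j_0^2\int_D\psi^2\le\int_D|\nabla\psi|^2$ for every Lipschitz function $\psi$ that vanishes on the boundary. Taking $\psi(\xi)=\phi(|\xi|^2)$, we obtain

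$$j_0^2\int_0^1\phi(z)^2\,dz\le4\int_0^1z\,\phi'(z)^2\,dz \tag{12}$$

for every Lipschitz function $\phi$ on $[0,1]$ with $\phi(1)=0$.

The next lemma uses (12) to limit how much freshness one file can supply along a line of caches.

**Lemma 6.** *Let $c_1,\dots,c_m\ge0$ and $z_r=\prod_{\ell\le r}c_\ell/(c_\ell+1)$. Then*

$$j_0^2\sum_{r=1}^mz_r\le\sum_{r=1}^m4\big(\sqrt r-\sqrt{r-1}\big)^2\big(c_r+\tfrac12\big).$$

**Proof:** Set $z_0=1$, and let $L$ be the last index with $z_L>0$. Define $\phi(z_r)=\sqrt r$ for $0\le r\le L$, interpolate linearly, and keep $\phi$ constant on $[0,z_L]$. For $z>0$, the value $\phi(z)^2$ is at least the number of indices $r\ge1$ with $z_r\ge z$. Hence $\int_0^1\phi^2\ge\sum_{r\ge1}z_r$. For $1\le r\le L$,

$$\int_{z_r}^{z_{r-1}}z\,\phi'(z)^2\,dz=\big(\sqrt r-\sqrt{r-1}\big)^2\frac{z_{r-1}+z_r}{2(z_{r-1}-z_r)}=\big(\sqrt r-\sqrt{r-1}\big)^2\big(c_r+\tfrac12\big).$$

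The result follows from (12). ∎

**Theorem 2.** *Let $\rho>e/j_0^2$, $B\ge0$ and $h_0\ge1$. There is a system in which all $\lambda_i$ are equal, all $C_v$ are equal and all users have depth at least $h_0$, such that every feasible allocation has a user with $F_v<\rho F_v^*-B$.*

**Proof:** Choose an integer $r_0\ge h_0$ such that $\rho/e>(1+\frac1{2r_0})/j_0^2$. Take a line of $m>r_0$ caches, and attach one user to each of the caches $r_0,\dots,m$. Give every cache and user the total rate $C$, a multiple of $m!$. Let there be $n=C/r_0$ files, each with $\lambda_i=1$.

Consider the user at cache $r$. In a dedicated system, all $r+1$ requesting nodes on its path can request the same $C/r\le n$ files with rate $r$ each. Its dedicated freshness is therefore at least

$$\frac Cr\Big(\frac r{r+1}\Big)^{r+1}\ge\frac{C}{e(r+1)}.$$

These values sum to at least $\frac Ce\log\frac m{r_0+1}$ over all users.

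Now take any feasible allocation. No user is fresher than its cache. We sum Lemma 6 over the files and use $4(\sqrt r-\sqrt{r-1})^2\le1/(r-1)$ for $r\ge2$. This gives

$$\sum_{\text{users }v}F_v\le\frac{C+n/2}{j_0^2}\,(5+\log m).$$

If every user had $F_v\ge\rho F_v^*-B$, it would follow that

$$\frac\rho e\log\frac m{r_0+1}-\frac{Bm}C\le\frac1{j_0^2}\Big(1+\frac1{2r_0}\Big)(5+\log m).$$

By the choice of $r_0$, this fails when we take first $m$ and then $C$ large enough. ∎

Theorems 1 and 2 give

$$\frac25\le\rho^*\le\frac e{j_0^2}=0.4700\ldots \tag{13}$$

The function that gives equality in (12) suggests a second policy, to which we now turn.

## VI. Sharp Freshness Guarantee for a Balanced System

We call a user *balanced* if its path satisfies

$$C_2\le3C_1\qquad\text{and}\qquad C_r\ge C_1/2\quad\text{for all } r.$$

This holds, in particular, when the total rates on the path differ by at most a factor of two.

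Let $g(z)=J_0(j_0\sqrt z)$ on $[0,1]$. We use the following standard facts [15]. The function $g$ decreases strictly from $1$ to $0$ and is convex, because $J_1$ and $J_2$ are positive on $(0,j_0]$. It satisfies $(zg')'=-j_0^2g/4$ and $\int_0^1g^2=J_1(j_0)^2$. Put $\kappa=(j_0J_1(j_0))^{-2}=0.6415\ldots$, and note that $e\kappa<2$. Integration by parts gives

$$\kappa\int_0^1g^2\,dz=\frac1{j_0^2},\qquad\kappa\int_0^1z\,g'^2\,dz=\frac14. \tag{14}$$

We assign new levels, again with $0$ at the source. If $p$ is the parent of $v$, then $\theta_v>\theta_p$ solves

$$2C_v\,\theta_v(\theta_v-\theta_p)=1. \tag{15}$$

Let $\tau_v=\theta_v^2$ and $A_v=\kappa/\tau_v$. Define the profile $z_v(M)\in[0,1]$ by

$$g(z_v(M))=\min\big\{1,\ \theta_v\sqrt{M/\kappa}\big\}.$$

The profile of the source is identically $1$. Every other profile decreases from $1$ to $0$ on $[0,A_v]$ and vanishes afterwards. The *Bessel policy* is

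$$c_{vi}=\lambda_i\,\frac{z_v(M_i)}{z_p(M_i)-z_v(M_i)}\quad\text{if }M_i<A_v,\qquad c_{vi}=0\quad\text{otherwise}. \tag{16}$$

We first check that it respects the total rates.

**Lemma 7.** *The Bessel policy is feasible, and it gives $F_v(i)=z_v(M_i)$.*

**Proof:** If $M_i<A_v$, the factors in (1) are $z_r(M_i)/z_{r-1}(M_i)$, and they telescope. Otherwise both sides of the claimed identity vanish.

For $0<M<A_v$, convexity gives $g(z_v)-g(z_p)\le-g'(z_v)(z_p-z_v)$. Hence

$$\frac{z_v(M)}{z_p(M)-z_v(M)}\le X(M):=\frac{-z_v(M)\,g'(z_v(M))}{(\theta_v-\theta_p)\sqrt{M/\kappa}}.$$

Since $-zg'(z)$ increases with $z$, the function $X$ decreases with $M$. Thus $\sum_ic_{vi}\le\int_0^{A_v}X$. Substituting $M=\kappa g(z)^2/\tau_v$ and using (14) and (15), we find

$$\int_0^{A_v}X(M)\,dM=\frac{2\kappa}{\theta_v(\theta_v-\theta_p)}\int_0^1z\,g'^2\,dz=C_v.\qquad∎$$

The next lemma reduces the guarantee, for all file change rates, to a comparison of $K$ with $\tau_v$.

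**Lemma 8.** *Under the Bessel policy, $F_v\ge\rho_vF_v^*-1$, where $\rho_v=\min\{e,K/\tau_v\}/j_0^2$.*

**Proof:** Let $K'=\min\{e\tau_v,K\}$ and $\Phi(k)=\int_0^kz_v(M)\,dM$. We show that

$$\Phi(k)\ge\rho_v\,\frac k{Q(k)}\qquad\text{for all }k>0. \tag{17}$$

By (14), $\Phi(A_v)=1/(j_0^2\tau_v)=\rho_v/K'$. This proves (17) for $k\ge A_v$.

Now let $k=xA_v$ with $0<x<1$. On $[0,A_v]$, the profile $z_v$ is the inverse of the convex decreasing function $\kappa g^2/\tau_v$, so it is convex. By (5), $\Phi(k)\ge x(2-x)\rho_v/K'$. It therefore suffices to show that

$$(2-x)\,Q(xA_v)\ge K'A_v.$$

The left side is a product of positive affine functions of $x$. It is thus log-concave, and we only need to check the endpoints. At $x=0$, we have $2>e\kappa\ge K'A_v$. At $x=1$, we have $Q(A_v)\ge KA_v$. This proves (17).

Since $\Phi$ is nondecreasing, (17) gives $\Phi(M_j)\ge\rho_vG_j^*$. By Lemma 2, summation by parts and Lemma 7,

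$$\rho_vF_v^*\le\sum_jw_j\Phi(M_j)=\sum_i\frac1{\lambda_i}\int_{I_i}z_v(M)\,dM\le\sum_iz_v(M_{i-1})\le1+F_v.\qquad∎$$

It remains to control the levels.

**Lemma 9.** *Every node satisfies $\tau_v\le t$. Every balanced user satisfies $\tau_v^2\le2q$.*

**Proof:** Let $\Delta_r=\theta_r-\theta_{r-1}$, so that $b_r=2\theta_r\Delta_r$. Expanding gives

$$\tau_r-\tau_{r-1}=b_r-\Delta_r^2,\qquad\tau_r^2-\tau_{r-1}^2=2b_r\tau_{r-1}+\tfrac12b_r^2-\Delta_r^4. \tag{18}$$

By the first identity, $t_r-\tau_r\ge\Delta_1^2=b_1/2$ for all $r\ge1$. This proves the first claim.

For a balanced user, put $x=\theta_1/\theta_2$. Then $(1-x)/x^2=b_2/b_1\in[\frac13,2]$, so $x\in[\frac12,\frac45]$. The function $2q_2/\tau_2^2=8x^2(1-x)$ is log-concave and is at least $1$ at both ends of this interval. Hence $\tau_2^2\le2q_2$. For $r\ge3$, the second identity in (18) gives

$$(2q_r-\tau_r^2)-(2q_{r-1}-\tau_{r-1}^2)\ge2b_r(t_{r-1}-\tau_{r-1})-\tfrac12b_r^2\ge b_r\big(b_1-\tfrac12b_r\big)\ge0.$$

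The second claim follows by induction. ∎

**Theorem 3.** *For every tree, all total rates and all file change rates, the Bessel policy gives every balanced user*

$$F_v\ge\frac e{j_0^2}\,F_v^*-1.$$

*It gives every user, balanced or not, $F_v\ge\frac e{j_0^2}\sqrt{1-\sigma}\,F_v^*-1$, where $\sigma$ is defined by (4) for that user's path.*

**Proof:** By Lemma 3, $K\ge e\sqrt{2q}=et\sqrt{1-\sigma}$. By Lemma 9, this is always at least $e\tau_v\sqrt{1-\sigma}$, and it is at least $e\tau_v$ for a balanced user. Now apply Lemma 8. ∎

All users in Theorem 2 are balanced. Thus, for systems of balanced users, **the largest fraction that can be guaranteed up to an additive constant is exactly $e/j_0^2$**. The users in Theorem 2 also have $\sigma\le1/h_0$. Hence, for systems in which all users have $\sigma\le\varepsilon$, the largest such fraction tends to $e/j_0^2$ as $\varepsilon\to0$.

## VII. Numerical Results

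We compare the two policies when all total rates equal $C$ and there are $n=C$ files with $\lambda_i=1$. Let $s_h$ and $\tau_h$ be computed from (6) and (15) with unit total rates, and let $C\to\infty$.

For a user at depth $h\ge2$, the ratio $F_v^*/C$ tends to $(h-1)^{h-1}/h^h$. The upper bound is Lemma 2, and it is approached by splitting the rates evenly among $\lfloor C/(h-1)\rfloor$ files. Integrating the two freshness profiles shows that $F_v/C$ tends to $1/(4s_h^3)$ under the cube-root policy and to $1/(j_0^2\tau_h)$ under the Bessel policy. The limiting values of $F_v/F_v^*$ are as follows.

| Depth $h$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| Cube-root policy | 0.635 | 0.598 | 0.571 | 0.553 | $e/6\approx0.453$ |
| Bessel policy | 0.528 | 0.532 | 0.526 | 0.521 | $e/j_0^2\approx0.470$ |

The cube-root policy is better for shallow users, and the Bessel policy is better in the deep limit. In both cases a user, being a leaf, may further optimize its own rates by the threshold rule of [5] without affecting anyone else.

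## VIII. Conclusion and Future Directions

We showed that the price of sharing a tree of Poisson caches is bounded independently of its depth, its number of users and its number of files. It lies between $j_0^2/e\approx2.13$ and $5/2$, and the upper bound is met by a closed-form policy computed from the source downward. For balanced users, and up to an additive loss of one file, the price is exactly $j_0^2/e$.

We have not closed the gap in (13). A proof that $\rho^*=e/j_0^2$ would have to remove the additive term and handle unbalanced paths, such as those dominated by one slow hop. Our results also rely on all users valuing all files equally. If each of $d$ users behind one cache wants only its own file, and the change rates equal the cache's total rate, then some user receives at most $2/(d+1)$ of its optimum. It would be interesting to learn how much agreement among users' interests is needed for a constant guarantee, and what happens when a node has several parents.
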